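# ON SUBGRADIENT DUALITY WITHOUT A SIGN CONDITION ON THE MODULI OF CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jeyakumar extended Wolfe's duality theorem to nondifferentiable ρ-convex programs under a sign condition on the moduli. We study a dual built from $N$ subgradients of the Lagrangian, for which weak duality needs no such condition. In infinite dimensions, this dual attains the primal minimum exactly when one Kuhn Tucker multiplier satisfies the sign condition. In finite dimensions, with a closed constraint set and one strongly convex function among the data, there is exactly one further case of attainment: no solution has a nonzero critical direction. In that setting the gap always tends to zero, and no bound drawn from $N$ subgradients is better. For the remaining smooth programs with a unique nondegenerate solution, the gap decays geometrically. Its ratio is estimated from both sides, and is found exactly when the critical cone is one-dimensional.

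2020 *Mathematics subject classification*: 90C46, 90C26, 49N15.

## 1. Introduction and preliminaries

We are concerned with a program (P), its Wolfe dual (D), and a sequence of further duals.

(P) Minimize $f_0(x)$ subject to $f_i(x)\le 0$, $i=1,\dots,m$, $x\in C$.

(D) Maximize $L(\xi,\lambda)$ subject to $\xi\in C$, $\lambda\ge0$, $0\in G(\xi,\lambda)$.

(D$_N$) Maximize
$$\inf_{x\in X}\ \max_{1\le j\le N}\big\{L(\xi_j,\lambda^j)+w_j(x-\xi_j)+\rho(\lambda^j)\|x-\xi_j\|^2\big\}$$
subject to $\xi_j\in C$, $\lambda^j\ge0$, $w_j\in G(\xi_j,\lambda^j)$, $j=1,\dots,N$.

In these problems $C$ is a nonempty convex set in a pre-Hilbert space $X$, each $f_i$ is $\rho_i$-convex with local subdifferential $\partial^*f_i$, and
$$L(x,\lambda)=f_0(x)+\sum_{i=1}^m\lambda_if_i(x),\qquad \rho(\lambda)=\rho_0+\sum_{i=1}^m\lambda_i\rho_i,$$
$$G(\xi,\lambda)=\partial^*f_0(\xi)+\sum_{i=1}^m\lambda_i\partial^*f_i(\xi)-(C-\xi)^*.$$
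The moduli $\rho_i$ are part of the data. Write $p$ for the infimum of (P) and $d_N$ for the supremum of (D$_N$). Clearly $d_1\le d_2\le\cdots$.

Duality between (P) and (D) is due to Wolfe [19] for differentiable convex programs and to Schechter [16] for nondifferentiable ones. Jeyakumar [9, Theorem 3.2] proved it for ρ-convex programs. He assumed that the Kuhn Tucker conditions hold at a solution and that $\rho(\lambda)\ge0$ at *every* feasible point of (D). Later extensions, such as Preda's [14], keep a sign condition of this kind, and Martin [12] characterized the differentiable programs for which (D) satisfies weak duality. For quadratic data, Lagrangian duality holds under dimension conditions [3, 10, 18]. Augmented Lagrangians [15] and abstract convexity [5] close the gap much more generally, but their dual objectives require a global minimization involving the original nonconvex functions. The objective of (D$_N$), like Wolfe's, is determined by finitely many values and subgradients.

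We determine how far the sign condition can be dispensed with in a dual of this kind. The finite-dimensional results use the assumption

(A) $X$ has finite dimension, $C$ is closed, and $\rho_i>0$ for at least one $i\in\{0,\dots,m\}$.

If the feasible set is bounded, the last requirement can be met by appending a redundant constraint $\|x\|^2-R^2\le0$.

Suppose that (P) has a solution. If $X$ is infinite dimensional, we show that (D$_N$) attains $p$ if and only if *one* Kuhn Tucker multiplier at a solution has $\rho(\lambda)\ge0$. Under (A), some (D$_N$) attains $p$ if and only if either this holds or no solution has a nonzero critical direction. Under (A) we also have $d_N\to p$, and no lower bound deduced from the moduli and $N$ subgradient evaluations exceeds $d_N$. None of these results needs a constraint qualification.

In the remaining case, the amount by which the sign condition fails controls the gap. For example, assume (A), let $C=X$, and let the data be twice continuously differentiable. Suppose that the solution is unique, the active gradients are linearly independent, the multiplier has $\rho(\lambda)=-\sigma<0$, and the critical cone is a line along which $L$ has second derivative $2\mu>0$. Then
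$$\lim_{N\to\infty}(p-d_N)^{1/N}=\frac{\sqrt{\mu+\sigma}-\sqrt\mu}{\sqrt{\mu+\sigma}+\sqrt\mu}.\tag{1}$$
For a general critical cone we obtain upper and lower estimates of the same order $\sigma^{2/(k+1)}$ for small $\sigma$, where $k$ is the dimension of the largest subspace in the cone.

Several ingredients come from earlier work. Maxima of quadratic minorants occur in the algorithms of Breiman and Cutler [6] and Bednarczuk et al. [4]. Duals with several subgradients are used for convex minimization over discrete sets by Basu et al. [2], and the cost of certifying a given Lipschitz function is studied in [1]. The convergence $d_N\to p$ is analogous to a theorem of Dür and Horst [7] on partitioning. The effect of linear and quadratic growth on the number of boxes in branch and bound is known from work on the cluster problem [11, 13], and our upper estimates also argue scale by scale. What appear to be new are the necessary and sufficient condition for attainment, the lower estimate for each individual program, and the resulting exponent $2/(k+1)$ and ratio (1).

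Section 2 derives the optimality conditions forced by attainment, and constructs dual feasible points. Section 3 contains the duality theorems. Section 4 estimates the gap.

From now on $X\ne\{0\}$ is a real pre-Hilbert space with topological dual $X'$. For $K\subset X$, we write $\operatorname{Cone}K$ for the cone generated by $K$, and $K^*$ for the set of $v\in X'$ that are nonnegative on $K$. The function $f_i:X\to\mathbb R$ is $\rho_i$-*convex* when $h_i=f_i-\rho_i\|\cdot\|^2$ is convex (Vial [17]). Its directional derivative $f_i'(a,\cdot)$ is then finite and sublinear. As in [9], we assume that $f_i'(a,\cdot)$ is continuous for each $a$. This is automatic in finite dimensions, where $f_i$ is locally Lipschitz. The *local subdifferential* is $\partial^*f_i(a)=\{v\in X':v\le f_i'(a,\cdot)\}$, and its support function is $f_i'(a,\cdot)$.

Two standard facts will be used.

*Sum rule* [20, Section 2.8]. A finite sum of continuous sublinear functions $s_i$ is nonnegative on a convex cone $K\ni0$ if and only if there are $v_i\in X'$ with $v_i\le s_i$ and $\sum v_i\in K^*$.

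*Alternative theorem* [8]. If finitely many real convex functions on a nonempty convex set are nowhere all negative, then some convex combination of them is nonnegative on that set.

**LEMMA 1.1.** *For $\xi\in C$, $\lambda\ge0$ and $w\in X'$, the following are equivalent:*

(a) $w\in G(\xi,\lambda)$;

(b) $f_0'(\xi,\cdot)+\sum_{i=1}^m\lambda_if_i'(\xi,\cdot)\ge w$ *on* $\operatorname{Cone}(C-\xi)$;

(c) $L(\cdot,\lambda)\ge q$ *on $C$, where*
$$q(x)=L(\xi,\lambda)+w(x-\xi)+\rho(\lambda)\|x-\xi\|^2.\tag{2}$$

PROOF. The sum rule shows that (a) and (b) are equivalent. The function $L(\cdot,\lambda)-q$ is convex and vanishes at $\xi$. It is therefore nonnegative on $C$ exactly when its directional derivative at $\xi$ is nonnegative on $\operatorname{Cone}(C-\xi)$, which is (b). ∎

A function (2) with $w\in G(\xi,\lambda)$ will be called a *cut*, with multiplier $\lambda$. Thus (D$_N$) asks for $N$ cuts whose maximum has the largest infimum. By (c), the set $\{(\lambda,w):\lambda\ge0,\ w\in G(\xi,\lambda)\}$ is convex for each $\xi\in C$.

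## 2. Optimality conditions

Let $a$ be optimal for (P), and put $I(a)=\{0\}\cup\{i\ge1:f_i(a)=0\}$. Call $\lambda\ge0$ *complementary* if $\lambda_if_i(a)=0$ for $i=1,\dots,m$. Let $\Lambda(a)$ be the set of Kuhn Tucker multipliers, that is, of complementary $\lambda$ with $0\in G(a,\lambda)$. Let $W(a)$ be the union of the sets $G(a,\lambda)$ over all complementary $\lambda$. The *critical cone* is
$$Z(a)=\{e\in\overline{\operatorname{Cone}(C-a)}: f_i'(a,e)\le0\text{ for all }i\in I(a)\}.$$
Computing the support function of $W(a)$ term by term gives
$$Z(a)=\{e\in X:w(e)\le0\text{ for all }w\in W(a)\}.\tag{3}$$

**THEOREM 2.1.** *Let $a$ be optimal for* (P), *and let $q_1,\dots,q_N$ be cuts with $\max_jq_j\ge p$ on $X$. Then either some $\lambda\in\Lambda(a)$ has $\rho(\lambda)\ge0$, or else $Z(a)=\{0\}$ and $\dim X\le N-2$.*

PROOF. Let $\lambda^j$ be the multiplier of $q_j$. By Lemma 1.1, $q_j(a)\le L(a,\lambda^j)\le p$. Hence $J=\{j:q_j(a)=p\}$ is nonempty, and for $j\in J$ the multiplier $\lambda^j$ is complementary. For these $j$ write
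$$q_j(a+y)=p+u_j(y)+\rho(\lambda^j)\|y\|^2.$$
Lemma 1.1 shows that $u_j\in G(a,\lambda^j)$. The other cuts are less than $p$ near $a$. So for all small $y\neq0$, and for all $y\ne0$ if $|J|=N$,
$$\max_{j\in J}\big\{u_j(y/\|y\|^2)+\rho(\lambda^j)\big\}\ge0.$$
Substituting $z=y/\|y\|^2$, we see that the open set
$$U=\{z\in X:u_j(z)+\rho(\lambda^j)<0\text{ for all }j\in J\}$$
is bounded. If $|J|=N$, it is contained in $\{0\}$ and is therefore empty.

Suppose that $U$ is empty. The alternative theorem gives convex weights $\theta_j$ with $\sum\theta_ju_j=0$ and $\sum\theta_j\rho(\lambda^j)\ge0$. Then $\lambda=\sum\theta_j\lambda^j$ belongs to $\Lambda(a)$, and $\rho(\lambda)\ge0$.

Suppose that $U$ is nonempty, so that $|J|\le N-1$. Since $U$ is bounded, no $e\ne0$ satisfies $u_j(e)\le0$ for all $j\in J$. By (3), $Z(a)=\{0\}$. Also, the map $e\mapsto(u_j(e))_{j\in J}$ is injective and omits $(-1,\dots,-1)$. Hence $\dim X\le|J|-1\le N-2$. ∎

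To construct cuts, we use the familiar device of treating $\|x\|^2$ as a new variable (compare [18]). Put
$$\Pi=\{(x,t)\in X\times\mathbb R:t\ge\|x\|^2\},\qquad F_i(x,t)=h_i(x)+\rho_it=f_i(x)+\rho_i(t-\|x\|^2).$$
When some $\rho_i$ is positive, fix $\lambda^0\ge0$ with $\rho(\lambda^0)>0$, and a cut $q^0$ with this multiplier. Under (A) the sublevel sets of $q^0$ are compact. Since $f_0\ge q^0$ on the feasible set, a feasible program then has a nonempty compact set of solutions.

**LEMMA 2.1.** *Assume* (A). *Let $E\subset\Pi$ be closed and convex, and let $\gamma\in\mathbb R$. Suppose that no $(x,t)\in E$ satisfies*
$$x\in C,\qquad F_0(x,t)\le\gamma,\qquad F_i(x,t)\le0\quad(i=1,\dots,m).\tag{4}$$
*Then there is a cut $q$ such that $q(x)>\gamma$ whenever $(x,\|x\|^2)\in E$.*

PROOF. We may suppose that $E$ is nonempty. For $R\ge1$, define on $C\times E$ the penalty function
$$\Psi_R(\xi,x,t)=F_0(\xi,t)+R\sum_{i=1}^m\big(F_i(\xi,t)^+\big)^2+R\|x-\xi\|^2 .$$
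We have $(F_i^+)^2\ge\lambda_i^0F_i-(\lambda_i^0)^2/4$, and each $h_i$ has an affine minorant. So, for some constant $B$,
$$\Psi_R(\xi,x,t)\ge\rho(\lambda^0)t+\|x-\xi\|^2-B(1+\|\xi\|).$$
As $\|x\|\le\sqrt t$ and $\|\xi\|\le\|x-\xi\|+\sqrt t$, the sublevel sets of $\Psi_R$ are compact. The sets $\{\Psi_R\le\gamma\}$ decrease with $R$, and by hypothesis their intersection is empty. Hence one of them is empty. Fix such an $R$, and let $(\xi,\bar x,\bar t)$ minimize $\Psi_R$.

Put $\lambda_i=2RF_i(\xi,\bar t)^+$, $u=2R(\bar x-\xi)$, $h=h_0+\sum\lambda_ih_i$, and
$$\ell(x,t)=h(\xi)+\langle u,x-\xi\rangle+\rho(\lambda)t.$$
Minimality in $\xi$ gives $h'(\xi,x-\xi)\ge\langle u,x-\xi\rangle$ for $x\in C$. Thus $q(x)=\ell(x,\|x\|^2)$ lies below $L(\cdot,\lambda)$ on $C$ and equals it at $\xi$. By Lemma 1.1, $q$ is a cut.

The gradient of $\Psi_R$ with respect to $(x,t)$ at the minimizer is $(u,\rho(\lambda))$. Since $E$ is convex, $\ell$ attains its minimum over $E$ at $(\bar x,\bar t)$. Finally,
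$$\ell(\bar x,\bar t)=F_0(\xi,\bar t)+2R\sum_{i=1}^m\big(F_i(\xi,\bar t)^+\big)^2+2R\|\bar x-\xi\|^2\ge\min\Psi_R>\gamma.\qquad∎$$

**COROLLARY 2.1.** *Assume* (A). *If a closed set $S\subset X$ contains no feasible point with $f_0\le\gamma$, then there are finitely many cuts whose maximum exceeds $\gamma$ on $S$.*

PROOF. Apply Lemma 2.1 to single points of $\Pi$. For each point of the compact set $S\cap\{q^0\le\gamma\}$, it gives a cut exceeding $\gamma$ near that point. Take a finite subcover and adjoin $q^0$. ∎

**LEMMA 2.2.** *Let $X$ be finite dimensional, let $a$ be optimal, and let $\Gamma$ be a closed cone with $\Gamma\cap Z(a)=\{0\}$. Then there are finitely many cuts whose maximum is at least $p$ at all points of $a+\Gamma$ near $a$.*

PROOF. If $\Gamma=\{0\}$, use any cut with $\xi=a$ and $\lambda=0$. Otherwise, by (3), each unit vector $e\in\Gamma$ has $w(e)>0$ for some $w\in W(a)$. By compactness, there are $\delta>0$ and finitely many $w_j\in G(a,\lambda^j)$, with $\lambda^j$ complementary, such that $\max_jw_j(y)\ge\delta\|y\|$ on $\Gamma$. The cuts $p+w_j(x-a)+\rho(\lambda^j)\|x-a\|^2$ have the required property. ∎

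## 3. The duality results

**THEOREM 3.1** (*Weak Duality*). *For every $N$, $d_N\le p$.*

PROOF. If $x$ is feasible for (P), Lemma 1.1 gives $q(x)\le L(x,\lambda)\le f_0(x)$ for every cut $q$ with multiplier $\lambda$. ∎

**THEOREM 3.2** (*Strong Duality*). *Suppose that* (P) *has an optimal solution, and consider the conditions*

(i) *for some optimal $a$, some $\lambda\in\Lambda(a)$ has $\rho(\lambda)\ge0$;*

(ii) *$Z(a)=\{0\}$ for every optimal $a$.*

*If $N\le\dim X+1$, in particular if $X$ is infinite dimensional, then* (D$_N$) *attains the value $p$ if and only if* (i) *holds. Under* (A), (D$_N$) *attains the value $p$ for some $N$ if and only if* (i) *or* (ii) *holds.*

PROOF. Both necessity statements follow from Theorem 2.1, applied at each optimal point. If (i) holds, then $p+\rho(\lambda)\|x-a\|^2$ is a cut with infimum $p$. So (D$_1$), and hence every (D$_N$), attains $p$.

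Now assume (A) and (ii). By Lemma 2.2 with $\Gamma=X$, each optimal point has an open neighbourhood on which finitely many cuts have maximum at least $p$. Finitely many of these neighbourhoods cover the compact set of optimal points. Apply Corollary 2.1, with $\gamma=p$, to the complement of their union. Altogether we obtain finitely many cuts whose maximum is at least $p$ on $X$. By Theorem 3.1, their dual value is $p$. ∎

REMARK 1. A feasible point $(\xi,\lambda)$ of (D) with $\rho(\lambda)\ge0$ gives, with $w=0$, a feasible point of (D$_1$) with the same value. So Theorems 3.1 and 3.2 contain the weak and strong duality theorems of [9].

REMARK 2. Let $X=C=\mathbb R^n$, $f_0(x)=\|x\|-\|x\|^2$ and $f_1(x)=\|x\|^2-1/(4n^2)$, with $\rho_0=-1$ and $\rho_1=1$. Then $p=0$. Weak duality fails for (D), which takes the value $1/4$ at $\|\xi\|=1/2$, $\lambda=0$. The Lagrangian dual has value $-1/(4n^2)$.

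Let $u_0,\dots,u_n$ be the vertices of a regular simplex inscribed in the unit sphere, so that $\max_l\langle u_l,x\rangle\ge\|x\|/n$. The functions $\langle u_l,x\rangle-\|x\|^2$ and $\|x\|^2-1/(2n^2)$ are cuts at $\xi=0$, with multipliers $0$ and $2$ respectively. Their maximum is nonnegative, so (D$_{n+2}$) attains $p$. This shows that the bound $N\le\dim X+1$ cannot be raised in Theorem 3.2 or in the next theorem.

**THEOREM 3.3.** (a) *Let $X$ be complete, $C$ closed and some $\rho_i$ positive. If $N\le\dim X+1$, then $d_N$ is the supremum of* (D) *over its feasible points with $\rho(\lambda)\ge0$.*

(b) *Under* (A), *$d_N\to p$ as $N\to\infty$, also when $p=+\infty$.*

PROOF. (a) By Remark 1, this supremum is at most $d_N$. For the reverse inequality we use a dimension count like those in [3, 18]. Let $\max_jq_j\ge\gamma$ on $X$, and write $q_j(x)=\ell_j(x,\|x\|^2)$ with $\ell_j$ affine. The convex set $P=\{\max_j\ell_j<\gamma\}$ does not meet the graph $t=\|x\|^2$.

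Suppose that $P$ meets $\Pi$. By convexity, $P\subset\Pi$. Let $H:X\times\mathbb R\to\mathbb R^N$ be the linear part of $(\ell_1,\dots,\ell_N)$. Every vector in $H^{-1}(-\mathbb R^N_+)$ is a recession direction of $P$, so it lies on the ray $\{0\}\times\mathbb R_+$. Thus $H$ is injective, and it is bijective because $N\le\dim X+1$. But then $H^{-1}(-\mathbb R^N_+)$ spans $X\times\mathbb R$, a contradiction.

So $P$ does not meet $\Pi$, and some convex combination $\sum\theta_j\ell_j$ is at least $\gamma$ on $\Pi$. Put $\lambda=\sum\theta_j\lambda^j$. Letting $t\to\infty$ gives $\rho(\lambda)\ge0$, and Lemma 1.1 gives $L(\cdot,\lambda)\ge\gamma$ on $C$.

For $0<\varepsilon<1$, put $\lambda_\varepsilon=(1-\varepsilon)\lambda+\varepsilon\lambda^0$. Then $\rho(\lambda_\varepsilon)>0$, so the lower semicontinuous function $L(\cdot,\lambda_\varepsilon)$ attains its minimum on $C$. The minimizer and $\lambda_\varepsilon$ are feasible for (D), with value at least $(1-\varepsilon)\gamma+\varepsilon\inf q^0$. Now let $\varepsilon\downarrow0$.

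(b) Apply Corollary 2.1 with $S=X$ and any $\gamma<p$. ∎

We next show that $d_N$ cannot be improved by using subgradients in some other way. An *observation* of (P) is either of the following:

- an index $i$, a point $\xi\in X$, the value $f_i(\xi)$ and one element $v\in\partial^*f_i(\xi)$;
- a point $\xi\in C$ and one element $v\in(C-\xi)^*$.

**THEOREM 3.4.** *Assume* (A). *Given $N$ observations of* (P) *and a real number $\gamma>d_N$, there is a program of the form* (P), *with the same moduli, for which the same observations are valid and whose infimum is at most $\gamma$.*

PROOF. To the $j$th observation attach the function
$$g_j(x)=f_i(\xi)+v(x-\xi)+\rho_i\|x-\xi\|^2\qquad\text{or}\qquad g_j(x)=-v(x-\xi),$$
according to its kind. In the first case $g_j\le f_i$ on $X$, and in the second $g_j\le0$ on $C$. Let $J_0$ index the observations of $f_0$, and $J_1$ the others. We claim that some $x_0$ satisfies
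$$g_j(x_0)\le\gamma\quad(j\in J_0),\qquad g_j(x_0)\le0\quad(j\in J_1).$$

Suppose not. Put $\hat g_j=g_j$ for $j\in J_0$, and $\hat g_j=q^0+Rg_j$ for $j\in J_1$. At each point of the closed set $S=\{x:g_j(x)\le\gamma\text{ for all }j\in J_0\}$, some $g_j$ with $j\in J_1$ is positive. Since $S\cap\{q^0\le\gamma\}$ is compact, we have $\max_j\hat g_j>\gamma$ on all of $X$ when $R$ is large.

For each $j$ there is $\lambda^j\ge0$ such that $\hat g_j\le L(\cdot,\lambda^j)$ on $C$ and the coefficient of $\|x\|^2$ in $\hat g_j$ is $\rho(\lambda^j)$. Indeed, one takes $0$, or $\lambda^0$, or $\lambda^0$ with its $i$th entry increased by $R$. Writing $\hat g_j(x)=\ell_j(x,\|x\|^2)$ with $\ell_j$ affine, we get $\ell_j\le F_0+\sum_i\lambda_i^jF_i$ on $C\times\mathbb R$.

Choose $\gamma'\in(d_N,\gamma)$. Lemma 2.1 applies at the level $\gamma'$ to $E=\Pi\cap\{\ell_j\ge\gamma\}$. It gives a cut exceeding $\gamma'$ wherever $\hat g_j\ge\gamma$. These $N$ cuts show that $d_N\ge\gamma'$, a contradiction. This proves the claim.

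Let $\tilde f_i$ be the maximum of the functions $g_j$ attached to $f_i$. If there are none, put $\tilde f_i(x)=\rho_i\|x-x_0\|^2+\min(\gamma,0)$. Let $\tilde C$ be the set on which all $g_j$ of the second kind are nonpositive. Each $\tilde f_i$ is $\rho_i$-convex. The observations remain valid, because $C\subset\tilde C$ and because $g_j\le\tilde f_i\le f_i$, with equality at the observed point. Finally, $x_0$ is feasible for the new program and $\tilde f_0(x_0)\le\gamma$. ∎

## 4. The duality gap

In this section $X$ is finite dimensional, and we estimate $p-d_N$ when both conditions of Theorem 3.2 fail. For $\kappa>1$ put
$$\varphi(\kappa)=\big(\sqrt\kappa-\sqrt{\kappa-1}\big)^2,\qquad\text{so that}\qquad\frac1{4\kappa}\le\varphi(\kappa)\le\frac1\kappa .$$
The roots of $y^2-2\sqrt\kappa\,y+1$ are $\varphi(\kappa)^{1/2}$ and $\varphi(\kappa)^{-1/2}$.

For a closed convex cone $T\neq\{0\}$ and $0<\eta\le1$, let $M_T(\eta)$ be the least number of unit vectors $\omega_l$ such that $\max_l\langle\omega_l,e\rangle\ge\eta\|e\|$ for all $e\in T$. This number is finite when $\eta<1$.

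**LEMMA 4.1.** *Let $k=\dim(T\cap-T)$. Then $M_T(\eta)\ge k+1$ for all $\eta$, with equality for some $\eta$. Equality holds for $\eta=1/k$ if $T$ is a subspace, and for $\eta=1$ if $T$ is a ray.*

PROOF. Put $T_0=T\cap-T$. If $k\ge1$, then any $k$ linear functionals on $T_0$ are all nonpositive at some nonzero vector. This proves the inequality, which is trivial for $k=0$.

If $k\ge1$, let $u_0,\dots,u_k$ be the vertices of a regular simplex inscribed in the unit sphere of $T_0$. Then $\max_l\langle u_l,e\rangle\ge\|e\|/k$ on $T_0$. If $k=0$, put $u_0=0$.

We have $T=T_0+T_1$, where $T_1=T\cap T_0^\perp$ is closed and pointed. Choose $g\in T_0^\perp$ with $\langle g,\cdot\rangle>0$ on $T_1\setminus\{0\}$. Then $\max_l\langle u_l+g,e\rangle>0$ on $T\setminus\{0\}$. Normalizing the vectors $u_l+g$ and using compactness gives the required $\eta$. For a subspace take $g=0$, and for a ray take $g$ on the ray. ∎

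**THEOREM 4.1.** *Assume* (A). *Let $a$ be the only optimal point of* (P), *let $Z(a)\neq\{0\}$, and let $\lambda\in\Lambda(a)$ have $\rho(\lambda)=-\sigma<0$. Suppose that $\mu>0$ and*
$$\liminf_{j\to\infty}\frac{L(a+y_j,\lambda)-p}{\|y_j\|^2}\ge\mu\tag{5}$$
*whenever $0\ne y_j\to0$, $a+y_j\in C$ and $y_j/\|y_j\|$ converges to a point of $Z(a)$. Let $\kappa<1+\mu/\sigma$ and $0<\eta\le1$ satisfy $\eta^2\kappa>1$ and $M=M_{Z(a)}(\eta)<\infty$. Then there is a constant $B$ such that, for all large $N$,*
$$p-d_N\le B\,\varphi(\eta^2\kappa)^{2N/M}.$$

PROOF. After a translation and the subtraction of a constant, we may take $a=0$ and $p=0$. Fix $\kappa_1$ with $\kappa<\kappa_1<1+\mu/\sigma$. We first show that, for some $t_0>0$, no point $(x,t)\in\Pi$ with
$$x\ne0,\qquad t\le\kappa_1\|x\|^2,\qquad t\le t_0\tag{6}$$
satisfies (4) with $\gamma=0$.

Otherwise there are such points $(x_j,t_j)$ with $t_j\to0$ and $x_j/\|x_j\|\to e$. Then $x_j\to0$ and
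$$f_i(x_j)\le-\rho_is_j\quad(i=0,\dots,m),\qquad\text{where }\ 0\le s_j=t_j-\|x_j\|^2\le(\kappa_1-1)\|x_j\|^2.$$
Divide by $\|x_j\|$ and use the local Lipschitz property. This gives $f_i'(0,e)\le0$ for $i\in I(0)$, so $e\in Z(0)$. But $L(x_j,\lambda)\le\sigma s_j\le\sigma(\kappa_1-1)\|x_j\|^2$, which contradicts (5).

For a unit vector $\omega$ and $r>0$, consider the closed convex set
$$E=\{(x,t)\in\Pi:\ t+r^2\le2r\sqrt{\kappa_1}\langle\omega,x\rangle\}.$$
On $E$ we have $x\ne0$ and $t\le2r\sqrt{\kappa_1}\|x\|-r^2\le\kappa_1\|x\|^2$. Since $\|x\|\le\sqrt t$, also $t\le4\kappa_1r^2$. So if $4\kappa_1r^2\le t_0$, then (6) holds on $E$, and Lemma 2.1 gives a cut that is positive on the ball
$$S(r,\omega)=\{x:\|x\|^2+r^2\le2r\sqrt{\kappa_1}\langle\omega,x\rangle\}.$$

Take $\omega_1,\dots,\omega_M$ as in the definition of $M$. Put $\eta_1=\eta\sqrt{\kappa/\kappa_1}<\eta$ and
$$\Gamma=\{x:\langle\omega_l,x\rangle\le\eta_1\|x\|\text{ for all }l\}.$$
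Then $\Gamma\cap Z(0)=\{0\}$. By Lemma 2.2, there is $r_0>0$, with $4\kappa_1r_0^2\le t_0$, such that finitely many cuts have nonnegative maximum on $\Gamma\cap\{\|x\|\le r_0\}$. By Corollary 2.1 and the uniqueness of the solution, finitely many more have positive maximum on $\{\|x\|\ge r_0\}$. Adjoin the cut $-\sigma\|x\|^2$, and let $N_0$ be the number of cuts chosen so far.

Write $\varphi=\varphi(\eta^2\kappa)$ and $r_j=r_0\varphi^{j-1/2}$ for $j\ge1$. Suppose that $x\notin\Gamma$ and $r_0\varphi^j\le\|x\|\le r_0\varphi^{j-1}$. Then $\varphi^{1/2}\le\|x\|/r_j\le\varphi^{-1/2}$. Hence, for some $l$,
$$\|x\|^2+r_j^2\le2r_j\eta\sqrt\kappa\,\|x\|\le2r_j\sqrt{\kappa_1}\langle\omega_l,x\rangle,$$
that is, $x\in S(r_j,\omega_l)$.

Add the cuts belonging to the balls $S(r_j,\omega_l)$ for $j\le J$ and $l\le M$. The maximum of all the cuts is now nonnegative for $\|x\|\ge r_0\varphi^J$, and it is everywhere at least $-\sigma\|x\|^2$. Therefore $d_{N_0+MJ}\ge-\sigma r_0^2\varphi^{2J}$. The theorem follows because $d_N$ is nondecreasing. ∎

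For the lower estimate we use the constraint qualification
$$f_i'(a,y)<0\quad\text{for all }i\in I(a)\setminus\{0\},\quad\text{for some }y\in\operatorname{Cone}(C-a).\tag{7}$$

**THEOREM 4.2.** *Let $C$ be polyhedral, and let $a$ be an optimal point satisfying* (7). *Let $T\ne\{0\}$ be a closed convex subcone of $Z(a)$. Suppose that, for $i\in I(a)$,*
$$f_i(a+e+z)\le f_i(a)+f_i'(a,e+z)+\beta_i\|e\|^2+o(\|e\|^2+\|z\|)\tag{8}$$
*as $(e,z)\to0$ in $T\times X$. Put $\beta(\lambda)=\beta_0+\sum_{i\in I(a)\setminus\{0\}}\lambda_i\beta_i$, and let $\kappa>1$ satisfy*
$$\beta(\lambda)+(\kappa-1)\rho(\lambda)<0\qquad\text{for all }\lambda\in\Lambda(a).\tag{9}$$
*Then, with $M=M_T(\kappa^{-1/2})$, there is $c>0$ such that, for all $N$,*
$$p-d_N\ge c\,\varphi(\kappa)^{2N/M}.$$

PROOF. Again take $a=0$ and $p=0$. We shall construct a curved copy of $T$ on which no single cut can be nearly nonnegative over a wide range of distances or directions.

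Comparing (8) for $z=0$ with $\rho_i$-convexity gives $\beta_i\ge\rho_i$. We claim that there are $v\in\operatorname{Cone}C$ and $\delta>0$ with
$$f_i'(0,v)+\rho_i+(\beta_i-\rho_i)/\kappa\le-2\delta\qquad(i\in I(0)).\tag{10}$$
If not, the alternative theorem gives convex weights $\theta_i$ for which the weighted sum of the left sides is nonnegative on $\operatorname{Cone}C$. By homogeneity,
$$\sum\theta_if_i'(0,\cdot)\ge0\ \text{ on }\operatorname{Cone}C,\qquad\sum\theta_i\big(\beta_i+(\kappa-1)\rho_i\big)\ge0.$$
By (7), $\theta_0>0$. Put $\lambda_i=\theta_i/\theta_0$ for the active constraints and $\lambda_i=0$ for the others. Then $\lambda\in\Lambda(0)$ by Lemma 1.1, and (9) fails. This proves (10).

For $e\in T$ put $x(e)=e+\|e\|^2v$. Let $\mathbb E$ denote the mean with respect to a finitely supported probability measure on $\{e\in T:0<\|e\|\le r_0\}$. Put $b=\mathbb Ee$ and $\tau=\mathbb E\|e\|^2$. We show that if $r_0$ is small enough, then for every such measure and every cut $q$,
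$$\kappa\|b\|^2\le\tau\quad\Longrightarrow\quad\mathbb E\,q(x(e))\le-\delta\tau.\tag{11}$$

Let $y=\mathbb E\,x(e)=b+\tau v$. Since $C$ is polyhedral, $\operatorname{Cone}C$ is closed and agrees with $C$ near $0$. So $y\in C$ for small $r_0$. Also
$$s:=\mathbb E\|x(e)\|^2-\|y\|^2=\tau-\|b\|^2+O(r_0\tau).$$
For $i\in I(0)$, sublinearity and $b\in Z(0)$ give $f_i'(0,y)\le\tau f_i'(0,v)$. Hence, by (8),
$$f_i(y)+\rho_is\le\tau f_i'(0,v)+\rho_i\tau+(\beta_i-\rho_i)\|b\|^2+o(\tau),$$
where the error is uniform over the measures as $r_0\to0$. If $\kappa\|b\|^2\le\tau$ and $r_0$ is small, (10) shows that the right side is at most $-\delta\tau$. For $i\notin I(0)$ and small $r_0$, we have $f_i(y)+\rho_is<0$ by continuity. Therefore, for a cut $q$ with any multiplier $\lambda\ge0$,
$$\mathbb E\,q(x(e))=q(y)+\rho(\lambda)s\le f_0(y)+\rho_0s+\sum_{i=1}^m\lambda_i\big(f_i(y)+\rho_is\big)\le-\delta\tau .$$
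This is (11). Fix such an $r_0$, and write $\varphi=\varphi(\kappa)$.

Suppose that $N$ cuts have dual value $\gamma>-\delta r_0^2\varphi^{2N/M}$. Choose $r_1$ with $0<r_1<r_0\varphi^{N/M}$ and $\gamma>-\delta r_1^2$. The compact sets
$$A_j=\{e\in T:\ r_1\le\|e\|\le r_0,\ q_j(x(e))\ge\gamma\},\qquad j=1,\dots,N,$$
cover $\{e\in T:r_1\le\|e\|\le r_0\}$. By (11), every finitely supported probability measure on $A_j$ satisfies
$$\kappa\|b\|^2>\tau.\tag{12}$$

First, take two points of $A_j$ with norms $r\le r'$, and give them the weights $r'/(r+r')$ and $r/(r+r')$ respectively. Then $\tau=rr'$ and $\|b\|\le2rr'/(r+r')$. So (12) gives $(r+r')^2<4\kappa rr'$, that is, $r/r'>\varphi$. Thus the numbers $\log\|e\|$, $e\in A_j$, lie in an interval of length $\log(1/\varphi)$.

Next, suppose that $A_j$ meets the sphere $\|e\|=r$. Let $b$ be the point of least norm in the convex hull of the intersection. By (12), $\|b\|>r/\sqrt\kappa$. Every $e$ in the intersection satisfies
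$$\langle b/\|b\|,e\rangle\ge\|b\|>\kappa^{-1/2}\|e\|.$$
By the definition of $M$, each sphere with $r_1\le r\le r_0$ therefore meets at least $M$ of the sets $A_j$.

Integrating this count with respect to $\log r$ gives $M\log(r_0/r_1)\le N\log(1/\varphi)$. This contradicts the choice of $r_1$, so the theorem holds with $c=\delta r_0^2$. ∎

**COROLLARY 4.1.** *Assume* (A) *with $C=X$. Let $a$ be the only optimal point, let the $f_i$ be twice continuously differentiable near $a$, and let the gradients of the active constraints be linearly independent. Let $\lambda$ be the Kuhn Tucker multiplier, and suppose that $\rho(\lambda)=-\sigma<0$ and $Z(a)\ne\{0\}$. With $e$ ranging over the unit vectors of $Z(a)$, put*
$$\mu=\min_e\tfrac12L''_{xx}(a,\lambda)(e,e),\qquad\beta_i=\max_e\tfrac12f_i''(a)(e,e),\qquad\beta=\beta(\lambda),$$
*and suppose that $\mu>0$. Let $k=\dim(Z(a)\cap-Z(a))$. Then $\limsup_N(p-d_N)^{1/N}<1$, and*
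$$\Big(\frac{\sigma}{4(\sigma+\beta)}\Big)^{\frac2{k+1}}\le\liminf_{N\to\infty}(p-d_N)^{1/N}\le\limsup_{N\to\infty}(p-d_N)^{1/N}\le\Big(\frac{\sigma}{\eta^2(\sigma+\mu)}\Big)^{\frac2{k+1}}.\tag{13}$$
*Here $\eta>0$ depends only on the cone $Z(a)$, and one may take $\eta=1/k$ if it is a subspace. If $Z(a)$ is a line, then* (1) *holds. If it is a ray, the limit exists and is the square of the right side of* (1).

PROOF. Linear independence gives (7) and $\Lambda(a)=\{\lambda\}$. Taylor's theorem gives (5), and also (8) with $T=Z(a)$. Theorem 4.1, with any $\kappa\in(1,1+\mu/\sigma)$ and $\eta<1$ close to $1$, shows that the upper limit is less than $1$.

Condition (9) holds for every $\kappa>1+\beta/\sigma$. Since $M\ge k+1$ by Lemma 4.1, Theorem 4.2 gives
$$\liminf_{N\to\infty}(p-d_N)^{1/N}\ge\varphi(1+\beta/\sigma)^{2/(k+1)}.$$
Now take $\eta$ from Lemma 4.1, so that $M_{Z(a)}(\eta)=k+1$. If $\eta^2(1+\mu/\sigma)\le1$, the last inequality of (13) is trivial. Otherwise Theorem 4.1, with $\kappa\uparrow1+\mu/\sigma$, gives
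$$\limsup_{N\to\infty}(p-d_N)^{1/N}\le\varphi\big(\eta^2(1+\mu/\sigma)\big)^{2/(k+1)}.$$
The bounds on $\varphi$ now give (13).

If $Z(a)$ is a line ($k=1$) or a ray ($k=0$), then $\beta=\mu$ and $\eta=1$, so the two estimates coincide. It remains to note that $\varphi(1+\mu/\sigma)$ equals the right side of (1). ∎

REMARK 3. Assume (A), let (P) be feasible, let $C$ be polyhedral, and let (7) hold at every optimal point. Suppose that each $f_i$ is a maximum of finitely many functions with locally Lipschitz gradients. Then either some (D$_N$) attains $p$, or $p-d_N\ge c\theta^N$ for some $c,\theta>0$ and all $N$.

Indeed, if $p$ is never attained, Theorem 3.2 gives an optimal $a$ with $Z(a)\ne\{0\}$ and $\rho<0$ on $\Lambda(a)$. The set $\Lambda(a)$ is compact, by Lemma 1.1(b) and (7). Condition (8) holds for large $\beta_i$, and (9) then holds for large $\kappa$. So Theorem 4.2 applies. By Theorem 3.4, the same obstruction applies to every lower bound deduced from the moduli and $N$ observations.

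REMARK 4. On $X=C=\mathbb R$, take $f_0(x)=x^2/(1+x^2)$ and $f_1(x)=x^2-4$, with their best moduli $\rho_0=-1/4$ and $\rho_1=1$. Then $\mu=1$ and $\sigma=1/4$, and (1) gives $(p-d_N)^{1/N}\to9-4\sqrt5$. For critical cones of dimension two or more, (13) determines the power of $\sigma$, but we have not found the exact ratio.
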